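# Risk Preference Persuasion under AV@R: An Exact Criterion for the Sender's Benefit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver who revises her average value-at-risk (AV@R) time-consistently arrives at confidence levels that depend on her beliefs. Liu (2026) proposed a sufficient condition under which a sender can use this dependence to lower the average revised risk. We give a necessary and sufficient condition for $n<\infty$ states, a fully supported prior, any confidence level in $(0,1)$ and arbitrary integrable losses, with ties broken in the sender's favor. The condition compares two numbers computed from beliefs on at most two states. Whenever the sender can benefit, three signals suffice, while two may not. Three signals secure $1/(n-1)$ of the optimal gain, and $K\le n$ signals secure $(K-2)/n$. The first share is best possible for $n\ge4$, and the second when $K<n$ are both even. We also show that the earlier condition never holds for nonnegative losses and, as stated, is not sufficient for signed losses. Further results concern state-dependent actions and location models.

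## 1 Introduction

A decision-maker who wants her risk assessments before and after an observation to agree must in general change her risk measure when the observation arrives. For AV@R, Pflug and Pichler [9] showed that it is enough to change the confidence level. The new level depends on how likely each observation was thought to be, so a party who controls information can influence it. Liu [8] formulated this as a persuasion problem and asked when the sender can lower the average revised risk.

Theorem 1 of [8] offers a sufficient condition. It splits the prior into a favorable belief and a compensating belief, and bounds the harm done by the latter through transportation distances. We answer the question exactly. Our starting point is that the two beliefs need not average to the prior. They need only balance in one scalar quantity, since a third signal can then absorb the remaining probability without changing the receiver's revision.

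We assume throughout finitely many states, a fully supported prior, a level $\alpha\in(0,1)$, integrable losses and sender-preferred tie-breaking. Our contributions are the following.

- **Exact criterion.** The sender benefits if and only if $\lambda^->\lambda^+$, where $\lambda^\pm$ are extrema of an explicit ratio over beliefs on at most two states (Theorem 1). Atoms and multiple optimal revisions are allowed. For finitely supported losses with $N$ atoms in total, the test takes $O(nN+N\log N)$ real operations.
- **Number of signals.** We bound the share of the optimal gain that $K$ signals secure (Theorem 2). For $2\le K<n$, the worst-case share lies between $(K-2)/n$ and $(K-2)/(n-1)$, and each bound is exact in infinitely many cases. In some models the sender benefits although no split into two beliefs helps him. No condition based on such splits can therefore be necessary.
- **Actions and application.** A version of the criterion holds for state-dependent actions from a compact set, when the revision is based on a fixed loss (Theorem 3). For translates of a bell-shaped law, the sender benefits for all nonconstant shifts and all fully supported priors exactly when $\alpha\ge1/2$ (Theorem 4).

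### 1.1 Literature review

Kamenica and Gentzkow [5] characterize the sender's value by an envelope over the whole belief simplex. They also show that he benefits if there is information he would share and the receiver's preference is discrete at the prior. The second assumption generally fails here, because the revision moves with the belief. This motivated the condition in [8], which we examine in Proposition 2.

The closest work in method is by Kolotilin, Corrao and Wolitzky [6]. For smooth models with a one-dimensional action, they show that posteriors on two states suffice. Under monotonicity assumptions they characterize optimal signals by duality, and show that no disclosure is generically suboptimal with three or more states. Lemma 2 uses their splitting argument, and our rates are counterparts of their obedience multiplier. Their smoothness and monotonicity assumptions need not hold here, and we do not use their duality results. The revision is governed by a posterior quantile, which also relates our problem to [7, 11].

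Aybas and Turkel [2] show that in general persuasion problems $K$ signals secure a share $K(K-1)/(n(n-1))$ of the optimal payoff, when the interim payoff is normalized to have minimum zero. Gradwohl et al. [4] give ratios for structured instances. Theorem 2 concerns the gain over no disclosure, which a bound on the total payoff does not control.

Anunrojwong, Iyer and Lingenbrink [1] and Chen [3] study receivers who choose actions under a fixed risk functional. In particular, [3] solves the finite AV@R problem by linear programming. Preferences are not revised in these models.

### 1.2 Paper organization

Section 2 recalls the model. Section 3 contains the criterion and the results on the number of signals. Section 4 adds actions, Section 5 treats location models, and Section 6 concludes. An example and all proofs are in the appendices.

## 2 Framework

### 2.1 States and signals

Let $T$ be a set of $n\ge2$ states with a fully supported prior $\mu_0$. In state $t$, the loss $Y$ is integrable under a known probability $P_t$. A belief $\mu\in\Delta(T)$ gives the mixture $\mu\circ P=\sum_t\mu(t)P_t$. We write $\delta_t$ for the belief concentrated on $t$. A *two-state belief* is one supported on at most two states.

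As in [5], a signal rule is identified with a distribution $\eta$ of posteriors with mean $\mu_0$. If $\eta$ puts mass $\eta_i$ on $\mu^i$, signal $i$ is sent in state $t$ with probability $\eta_i\mu^i(t)/\mu_0(t)$.

### 2.2 Revision of the risk preference

Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. Let $q_t(x)=\mathrm{V@R}_{1-x}(Y|t)$ and
$$
A_t(u)=\mathrm{AV@R}_{1-u}(Y|t)=\frac1u\int_0^u q_t(x)\,dx,\qquad 0<u\le1 .
$$
Let $A_t(0)$ be the essential supremum of $Y$ under $P_t$, and read $uA_t(u)$ as $0$ at $u=0$. The function $A_t$ is nonincreasing. The decomposition of [9] is
$$
\beta\,\mathrm{AV@R}^{\mu\circ P}_\alpha(Y)=\max\Big\{\sum_t\mu(t)u_tA_t(u_t):\ u\in[0,1]^T,\ \mu\cdot u=\beta\Big\}.\tag{1}
$$
The receiver takes a maximizer $u$ and uses confidence level $1-u_t$ in state $t$. We call $u$ a *revision* and $u_t$ its *tail mass* in state $t$. In the notation of [8], $u_t=\beta Z_t$.

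Define
$$
S_t(\nu)=P_t(Y>\nu),\qquad C_t(\nu)=\mathbb E_t(Y-\nu)_+,\qquad J_t(\nu)=[S_t(\nu),S_t(\nu-)].
$$
We call $B(\nu)=\prod_tJ_t(\nu)$ the box with *threshold* $\nu$. Let $I$ be the smallest interval containing every $\alpha$-quantile of the $n$ conditional laws. It is compact. Put
$$
U=\bigcup_{\nu\in I}B(\nu),\qquad U(\mu)=\{u\in U:\mu\cdot u=\beta\},\qquad A(u)=(A_t(u_t))_{t\in T}.
$$

### 2.3 The sender's problem

With ties broken in his favor, the sender's loss at belief $\mu$ is the average revised risk
$$
v(\mu)=\min_{u\in U(\mu)}\mu\cdot A(u).\tag{2}
$$
The next lemma justifies this formula. Parts (a) and (b) are consequences of the variational formula of Rockafellar and Uryasev [10].

**Lemma 1.**

(a) *$U(\mu)$ is nonempty. Up to coordinates outside $\operatorname{supp}\mu$, it is the set of maximizers in (1).*

(b) *For $\nu\in I$ and $u\in J_t(\nu)$, we have $uA_t(u)=\nu u+C_t(\nu)$. The function $A_t$ is convex on $J_t(\nu)$.*

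(c) *$U$ is compact, $A$ is finite and continuous on $U$, and $v$ is continuous on $\Delta(T)$.*

The *gain* of a signal rule is $v(\mu_0)-\mathbb E_\eta v$. Let $\Gamma$ be the supremum of the gain, and $\Gamma_K$ the supremum over rules with at most $K$ signals. The sender *benefits* if $\Gamma>0$.

We allow posteriors on the boundary of the simplex, whereas [8] requires full support for this problem. The suprema are the same under both conventions. Indeed, each posterior $\mu$ can be replaced by $(1-s)\mu+s\mu_0$ with small $s>0$, and $v$ is continuous.

## 3 Preference persuasion per se

### 3.1 Limits on the effect of information

The first result adapts the pairwise reduction of [6, Theorem 2].

**Lemma 2.** *The gain $\Gamma$ is attained by a rule with at most $n$ posteriors, all of them two-state beliefs.*

For bounded losses, let $\operatorname{osc}(Y)$ be the length of the smallest interval that contains $Y$ almost surely in every state.

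**Proposition 1.** *For bounded losses, $\Gamma\le\alpha\operatorname{osc}(Y)$. The constant $\alpha$ is best possible, already for two states.*

### 3.2 When does the sender benefit?

Fix a minimizer $u^0$ in (2) at the prior. Define
$$
g(\mu)=\mu\cdot A(u^0)-v(\mu),\qquad d(\mu)=\mu\cdot u^0-\beta .
$$
The inequality $g(\mu)>0$ says that $\mu$ is information the sender would share, in the sense of [5, 8]. For every signal rule,
$$
\mathbb E_\eta d=0,\qquad v(\mu_0)-\mathbb E_\eta v=\mathbb E_\eta g.\tag{3}
$$
For beliefs used with small probability, the first identity is the only constraint that matters.

**Lemma 3.** *Let $\mu^1,\dots,\mu^k$ be beliefs and $x_1,\dots,x_k\ge0$. Suppose that $\sum_ix_i\mu^i\le\mu_0$ coordinatewise and $\sum_ix_id(\mu^i)=0$. Then some rule with at most $k+1$ signals gains at least $\sum_ix_ig(\mu^i)$.*

**Lemma 4.** *If $d(\mu)=0$, then $g(\mu)=0$.*

For $d(\mu)\ne0$, define the *rate*
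$$
r(\mu)=-\frac{g(\mu)}{d(\mu)}=\frac{\sum_t\mu(t)\big(A_t(u^0_t)-A_t(u_t)\big)}{\sum_t\mu(t)\,(u_t-u^0_t)},
$$
where $u$ is a minimizer in (2) at $\mu$. A belief with $d<0$ raises the average tail mass and saves the sender $r$ per unit. A belief with $d>0$ lowers it and costs him $r$ per unit. The best rates among two-state beliefs are
$$
\lambda^-=\sup_{|\operatorname{supp}\mu|\le2,\ d(\mu)<0}r(\mu),\qquad
\lambda^+=\inf_{|\operatorname{supp}\mu|\le2,\ d(\mu)>0}r(\mu),
$$
with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

**Theorem 1.** *In the setting of Section 2, the following statements are equivalent.*

(i) *The sender benefits.*

(ii) *$\lambda^->\lambda^+$.*

(iii) *There are beliefs $\mu^-,\mu^+$ with $d(\mu^-)<0<d(\mu^+)$ and $r(\mu^-)>r(\mu^+)$.*

(iv) *Some rule with at most three signals and fully supported posteriors has positive gain.*

Condition (ii) consists of one-dimensional problems on the edges of the simplex. It depends on the prior only through $u^0$. For finite losses these problems have closed-form solutions.

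**Corollary 1.** *Suppose the conditional laws are finitely supported, and let $N$ be the sum of their support sizes. Whether the sender benefits can be decided with $O(nN+N\log N)$ arithmetic operations, comparisons and square roots on real numbers.*

The criterion also yields a sufficient condition in terms of one favorable belief.

**Corollary 2.** *For bounded losses, the sender benefits if some belief $\mu$ satisfies*
$$
g(\mu)>\frac{\operatorname{osc}(Y)}{\max_tu^0_t}\,d_{TV}(\mu,\mu_0).
$$

We now compare with [8, Theorem 1]. That result considers a belief $\mu''$ with $g(\mu'')>\epsilon$ and, as specified in its proof, a split $\mu_0=\gamma\mu'+(1-\gamma)\mu''$ with $0<\gamma<1$. It asserts that the sender benefits if
$$
\epsilon>\frac{L(Y)}{1-\alpha}\big(W_1(\mu_0,\mu')+G(\mu_0,\mu')\big)+M_0\big(2d_{TV}(\mu_0,\mu')+m\big)+M'm.\tag{4}
$$
Here $m=\max\{1,\alpha/\beta\}$, and $L(Y)$ is a Lipschitz constant of the loss. The numbers $M_0$ and $M'$ are the largest absolute revised risks at $\mu_0$ and $\mu'$. The terms $W_1$ and $G$ are nonnegative transportation costs that tend to zero as $\mu'\to\mu_0$.

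**Proposition 2.** *If $Y\ge0$, the inequalities $g(\mu'')>\epsilon$ and (4) never hold together. There is a two-state model with signed losses in which both hold and the sender does not benefit.*

The proof in [8] bounds $|g(\mu')|$ by the right side of (4), but its final comparison omits the weights $\gamma$ and $1-\gamma$. With the weights restored, the condition implies $\gamma g(\mu')+(1-\gamma)g(\mu'')>0$. This is the special case of Theorem 1(iii) in which the prior lies between the two beliefs.

### 3.3 The number of signals

Lemma 2 gives $\Gamma_n=\Gamma$. To describe smaller signal spaces, let $\varphi_\alpha(K,n)$ be the infimum of $\Gamma_K/\Gamma$ over all $n$-state models with level $\alpha$ and $\Gamma>0$.

**Theorem 2.** *Fix $\alpha\in(0,1)$.*

(a) *Every model of Section 2 satisfies $\Gamma_3\ge\Gamma/(n-1)$, and $\Gamma_K\ge(K-2)\Gamma/n$ for $2\le K\le n$.*

(b) *For $2\le K<n$,*
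$$
\frac{K-2}{n}\le\varphi_\alpha(K,n)\le\frac{K-2}{n-1}.
$$
*The upper bound is an equality if $K=3$. The lower bound is an equality if $K$ and $n$ are even.*

(c) *For every $n\ge3$ there is a model with $\Gamma_2=0<\Gamma$.*

The models constructed for (b) and (c) have at most three loss values in each state. Part (c) shows that three signals cannot be replaced by two in Theorem 1(iv).

## 4 Preference persuasion with actions

Consider the model of [8] with one action per state. We assume that the revision is based on a fixed loss $Y$, for example the loss of an action that is optimal under the prior.

Let $\mathcal A$ be a compact metric space of actions. Let the action losses $X_a$ be bounded and depend continuously on $a$ in the supremum norm. A *response* is a pair $(u,\mathbf a)\in U\times\mathcal A^T$ such that
$$
a_t\in\arg\min_{a\in\mathcal A}\mathrm{AV@R}_{1-u_t}(X_a|t)\qquad\text{for every }t.
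$$
It is available at $\mu$ if $\mu\cdot u=\beta$. Boundary posteriors are allowed, and states of probability zero are revised with the same threshold as the others.

The sender has a continuous loss $w(\mathbf a,t)$. Let $v(\mu)$ now be the minimum of $\sum_t\mu(t)w(\mathbf a,t)$ over available responses. Fix a minimizer $(u^0,\mathbf a^0)$ at the prior and put
$$
g(\mu)=\sum_t\mu(t)w(\mathbf a^0,t)-v(\mu),\qquad d(\mu)=\mu\cdot u^0-\beta .
$$

**Theorem 3.** *In this model, an optimal rule exists with at most $n$ posteriors, all of them two-state beliefs. The sender benefits if and only if there are two-state beliefs $\mu',\mu''$ and $\gamma\in[0,1]$ with*
$$
\gamma d(\mu')+(1-\gamma)d(\mu'')=0,\qquad \gamma g(\mu')+(1-\gamma)g(\mu'')>0 .
$$
*The bounds of Theorem 2(a) also hold.*

The existence result [8, Theorem 2] assumes finitely many actions and a unique optimal dual variable. Neither is needed for the model above. The proof of Theorem 3 also applies to a sender who wants to raise the average revised risk, with $-A_t(u_t)$ in place of $w(\mathbf a,t)$.

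## 5 Application

Suppose that an insurer's loss is a state-dependent level plus noise. We ask when the sender benefits regardless of the levels and the prior.

Consider integrable laws whose density is continuous and positive on an open interval and zero outside it. Call such a law *decreasing* if the density is strictly decreasing on the interval. Call it *bell-shaped* if the density is symmetric and strictly decreasing on the right half of the interval. Exponential laws and integrable Pareto laws are decreasing. Normal, logistic, Laplace and integrable Student laws are bell-shaped.

Put $\nu_t=\mathrm{V@R}_\alpha(Y|t)$ and $e_t=\mathrm{AV@R}_\alpha(Y|t)-\nu_t$.

**Theorem 4.**

(a) *Suppose that each conditional law is decreasing or bell-shaped, with $\alpha\ge1/2$ if any is bell-shaped. Suppose also that $e_s\ge e_t$ whenever $\nu_s<\nu_t$. Then full disclosure is optimal at every fully supported prior. The sender benefits if and only if the $\nu_t$ are not all equal.*

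(b) *Let $\alpha<1/2$ and let $\xi$ be bell-shaped. There are $\theta>0$ and a fully supported prior on two states, with conditional losses $\xi$ and $\theta+\xi$, at which the sender does not benefit.*

For translates of one law, $e_t$ is constant. Hence for bell-shaped noise, $\alpha\ge1/2$ is exactly the range in which the sender benefits for every nonconstant vector of levels and every fully supported prior. For decreasing noise, he does so at every $\alpha$.

## 6 Conclusion

Under AV@R, the revision depends on the belief through one linear constraint. This reduces the question of benefit to a comparison of two rates and determines the worst-case value of $K<n$ signals up to a factor $n/(n-1)$. The exact value of $\varphi_\alpha(K,n)$ for the remaining pairs $(K,n)$ is open. We have not treated other coherent risk measures or the model of [8] with one action per belief.

## Appendix A. An example in which sharing does not pay

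This example proves the second claim of Proposition 2. Let $\alpha=1/2$, $0<\tau<1/16$ and $z=1/2+\tau$.

- In state 1, the loss is $-\tau$ with probability $3/8$ and $-1/2-\tau$ otherwise.
- In state 2, the loss is $2z^2-1/2$ or $-1/2$, each with probability $1/2$.

Take $\mu_0(1)=8\tau/(1+8\tau)$. Then $u^0=(3/8,z)$, and
$$
A_1(u)=-\tfrac12-\tau+\frac{3}{16u}\quad(u\ge\tfrac38),\qquad A_2(u)=-\tfrac12+\frac{z^2}{u}\quad(u\ge\tfrac12).
$$
Thus $A(u^0)=(-\tau,\tau)$, $M_0=\tau$ and $g(\delta_1)=1/8$.

As $\mu'\to\mu_0$, the revision at $\mu'$ tends to $u^0$. The right side of (4) therefore tends to $2\tau<1/8$. Choose $\epsilon\in(2\tau,1/8)$, a fully supported $\mu''$ close to $\delta_1$, and $\mu'$ close to $\mu_0$ on the opposite side. Then $g(\mu'')>\epsilon$ and (4) holds.

We show that $g+d\le0$ everywhere. By (3), this rules out a positive gain. If $u$ is the revision at $\mu$, then
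$$
-(g+d)(\mu)=\sum_t\mu(t)D_t(u_t),\qquad D_t(x):=A_t(x)-A_t(u_t^0)+x-u_t^0 .\tag{5}
$$
On the ranges above,
$$
D_1(x)=\frac{(x-3/8)(x-1/2)}{x},\qquad D_2(x)=\frac{(x-z)^2}{x}.
$$
Every mixture has $-1/2$ or $-1/2-\tau$ as a median. In the first case $u_1=3/8$ and $u_2\in[1/2,1]$, so (5) is nonnegative. In the second case $u_2=1$, $u_1\in[3/8,1/2]$, and $\mu$ is proportional to $(1/2,\,1/2-u_1)$. Then (5) is a positive multiple of
$$
\Big(\tfrac12-u_1\Big)\Big[(1-z)^2-\frac{u_1-3/8}{2u_1}\Big]\ge\Big(\tfrac12-u_1\Big)\Big[\frac{49}{256}-\frac18\Big]\ge0 .
$$

## Appendix B. Proofs from Sections 2 and 3

**Proof of Lemma 1.** For all $\nu\in\mathbb R$ and $u\in[0,1]$,
$$
uA_t(u)-\nu u=\int_0^u(q_t-\nu)\le\int_0^1(q_t-\nu)_+=C_t(\nu),
$$
with equality exactly when $u\in J_t(\nu)$. Hence the objective in (1) is at most $\nu\beta+\sum_t\mu(t)C_t(\nu)$. Equality holds exactly when $u_t\in J_t(\nu)$ on $\operatorname{supp}\mu$. In particular, every element of $U(\mu)$ is a maximizer.

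Let $\nu$ be an $\alpha$-quantile of the mixture, so that $\mu\cdot S(\nu)\le\beta\le\mu\cdot S(\nu-)$. Below $I$ all $S_t(\nu)$ exceed $\beta$, and above $I$ all $S_t(\nu-)$ are less than $\beta$. Thus $\nu\in I$. The box $B(\nu)$ contains a point with $\mu\cdot u=\beta$, so the bound is attained. Every maximizer therefore agrees on $\operatorname{supp}\mu$ with a point of $B(\nu)$. This proves (a).

The identity in (b) is the equality case above. If $S_t(\nu)>0$, it gives $A_t(u)=\nu+C_t(\nu)/u$, which is convex. If $S_t(\nu)=0$, then $C_t(\nu)=0$ and $A_t$ is constant on $J_t(\nu)$.

For (c), $S_t(\nu)$ is lower semicontinuous in $\nu$ and $S_t(\nu-)$ is upper semicontinuous. Since $I$ is compact, so is $U$. The function $A_t$ is continuous on $(0,1]$, and also at $0$ if $A_t(0)<\infty$. If $A_t(0)=\infty$, then $u_t\ge S_t(\max I)>0$ on $U$. So $A$ is finite and continuous on $U$, and compactness shows that $v$ is lower semicontinuous.

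For upper semicontinuity, let $u\in B(\nu)$ attain $v(\mu)$, and let $\mu'$ be another belief. We claim that some $u'\in U(\mu')$ satisfies $u'\le u$ or $u'\ge u$.

Suppose $\mu'\cdot u\ge\beta$; the other case is symmetric. If $\mu'\cdot S(\nu)\le\beta$, take $u'$ on the segment from $S(\nu)$ to $u$. Otherwise any $u'\in U(\mu')$ has a threshold $\nu'>\nu$, and $u'\le S(\nu'-)\le S(\nu)\le u$. This proves the claim.

For such $u'$,
$$
\sum_t\mu'(t)|u'_t-u_t|=|\mu'\cdot u-\beta|\to0\qquad\text{as }\mu'\to\mu .
$$
Thus $u_t'\to u_t$ on $\operatorname{supp}\mu$. Since $A$ is bounded on $U$, we get $v(\mu')\le\mu'\cdot A(u')\to v(\mu)$. ∎

We prove Lemmas 2 and 3 and Theorem 2(a) under a more general hypothesis, for later use.

> **(H)** $v(\mu)=\min\{\mu\cdot c(\rho):\rho\in\mathcal R,\ \mu\cdot u(\rho)=\beta\}$. Here $\mathcal R$ is a compact metric space, $c,u:\mathcal R\to\mathbb R^T$ are continuous, and the feasible set is nonempty for every $\mu$.

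Given a minimizer $\rho^0$ at $\mu_0$, set $g(\mu)=\mu\cdot c(\rho^0)-v(\mu)$ and $d(\mu)=\mu\cdot u(\rho^0)-\beta$. Then $v$ is bounded and lower semicontinuous, and (3) holds. Problem (2) is the case $\mathcal R=U$, $c=A$.

**Proof of Lemma 2.** The set
$$
E=\{(\mu,\mu\cdot c(\rho)):\ |\operatorname{supp}\mu|\le2,\ \rho\in\mathcal R,\ \mu\cdot u(\rho)=\beta\}
$$
is compact. For fixed $\rho$, the polytope $\{\mu\in\Delta(T):\mu\cdot u(\rho)=\beta\}$ is defined by nonnegativity and two equations. Its vertices are therefore two-state beliefs. Taking $\rho$ optimal at $\mu$ gives $(\mu,v(\mu))\in\operatorname{conv}E$. Hence $(\mu_0,\mathbb E_\eta v)\in\operatorname{conv}E$ for every rule $\eta$.

Let $(\mu_0,V)$ be the lowest point of $\operatorname{conv}E$ above $\mu_0$. It is a boundary point in an affine space of dimension $n$. By Carathéodory's theorem in a supporting hyperplane, it is a convex combination of at most $n$ points of $E$. Their beliefs form a rule with expected loss at most $V$. This rule is optimal. ∎

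**Proof of Proposition 1.** The case $\operatorname{osc}(Y)=0$ is trivial, so normalize $Y$ to $[0,1]$. Then
$$
\mathbb E_tY\le A_t(u)=uA_t(u)+(1-u)A_t(u)\le\mathbb E_tY+1-u .
$$
Averaging gives $0\le v(\mu)-\sum_t\mu(t)\mathbb E_tY\le\alpha$. Hence $\Gamma\le\alpha$.

For sharpness, take $0<\varepsilon<\beta$. Let $Y$ be Bernoulli with parameter $\varepsilon$ in state 1 and equal to $\varepsilon$ in state 2. Let $\mu_0(1)=\alpha/(1-\varepsilon)$, so that $u^0=(\varepsilon,1)$. Full disclosure gains $\mu_0(1)(1-\varepsilon/\beta)$, which tends to $\alpha$ as $\varepsilon\to0$. ∎

**Proof of Lemma 3.** Put $x=1-\sum_ix_i\ge0$. If $x=0$, the given beliefs already form a rule. Otherwise add the belief $\bar\mu=(\mu_0-\sum_ix_i\mu^i)/x$ with probability $x$. Since $d$ is affine and $d(\mu_0)=0$, we have $d(\bar\mu)=0$. So $\rho^0$ is feasible at $\bar\mu$, and $g(\bar\mu)\ge0$. Now apply (3). ∎

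**Proof of Lemma 4.** Since $u^0\in U(\mu)$, we have $g(\mu)\ge0$. Suppose some $u\in U(\mu)$ satisfies $\mu\cdot A(u)<\mu\cdot A(u^0)$.

Points in boxes with different thresholds are ordered coordinatewise. If $u$ and $u^0$ were ordered, the equality $\mu\cdot u=\mu\cdot u^0$ would force them to agree on $\operatorname{supp}\mu$. Hence they lie in the same box.

For small $s>0$ put
$$
u'_t=u_t^0+s\,\frac{\mu(t)}{\mu_0(t)}(u_t-u_t^0).
$$
This point lies in that box, and $\mu_0\cdot u'=\beta$. By Lemma 1(b),
$$
\mu_0\cdot A(u')\le\mu_0\cdot A(u^0)+s\,\mu\cdot\big(A(u)-A(u^0)\big)<v(\mu_0).
$$
This contradicts the definition of $v$. ∎

**Proof of Theorem 1.** (i)⇒(ii). Take the optimal rule $(\eta_i,\mu^i)$ of Lemma 2, and write $d_i=d(\mu^i)$. By (3) and Lemma 4,
$$
0<\Gamma=\sum_{d_i<0}\eta_i|d_i|\,r(\mu^i)-\sum_{d_i>0}\eta_id_i\,r(\mu^i),
\qquad \sum_{d_i<0}\eta_i|d_i|=\sum_{d_i>0}\eta_id_i .
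$$
Some rate in the first sum must therefore exceed some rate in the second. Thus $\lambda^->\lambda^+$.

(ii)⇒(iii) and (iv)⇒(i) are immediate.

(iii)⇒(iv). Give $\mu^\pm$ the weights $x^\pm=s/|d(\mu^\pm)|$. Choose $s>0$ so small that $x^-+x^+\le\min_t\mu_0(t)$. Lemma 3 gives a rule with at most three signals and gain at least $s\,(r(\mu^-)-r(\mu^+))>0$. Move its posteriors slightly toward $\mu_0$, as in Section 2.3. They become fully supported, and the gain stays positive by Lemma 1(c). ∎

**Proof of Corollary 1.** Sort the atoms and find an $\alpha$-quantile $\nu$ of the prior mixture. To compute $u^0$, let $u_t(y)$ be the projection of $y\sqrt{C_t(\nu)}$ onto $J_t(\nu)$, for $y\ge0$. For $y>0$, Lemma 1(b) shows that it minimizes $A_t(u)+u/y^2$ on $J_t(\nu)$.

The function $\mu_0\cdot u(y)$ is continuous, nondecreasing and piecewise linear, with at most $2n$ breakpoints. It starts at or below $\beta$. If it reaches $\beta$, the corresponding point is optimal; at $y=0$ it is the only feasible point. If it never does, put all states with $C_t(\nu)>0$ at their upper endpoints. Give the missing mass to the other states, where $A_t$ is constant. These steps take $O(N\log N)$ operations.

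The beliefs $\delta_t$ are evaluated directly. Now consider $\mu=p\delta_s+(1-p)\delta_t$ with $0<p<1$. Its threshold can be taken to be an atom $\nu$ of state $s$ or state $t$. For this $\nu$, problem (2) minimizes a convex function on a segment. So a minimizer belongs to one of five families.

- In four families, one of $u_s,u_t$ is an endpoint of its interval $J_s(\nu)$ or $J_t(\nu)$. The other is determined by $pu_s+(1-p)u_t=\beta$.
- The fifth is needed only when $C_s(\nu),C_t(\nu)>0$. It is the stationary point $u_i=\beta\sqrt{C_i(\nu)}/\Sigma$, where $\Sigma=p\sqrt{C_s(\nu)}+(1-p)\sqrt{C_t(\nu)}$. Its cost is $\nu+\Sigma^2/\beta$.

Each family is feasible on an interval of $p$ given by linear inequalities. By Lemma 1(b), its cost is a polynomial of degree at most two in $p$ divided by an affine function. Its rate is thus a quotient of polynomials of degree at most two.

The true rate is the largest feasible candidate rate where $d<0$, and the smallest where $d>0$. So $\lambda^\pm$ can be found by optimizing each candidate separately on the subintervals where $d$ has constant sign. This requires only endpoint limits and the roots of a quadratic.

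If states $s,t$ have $N_s,N_t$ atoms, merging their sorted lists handles the edge in $O(N_s+N_t)$ operations. The total over all edges is $O(nN)$. ∎

**Proof of Corollary 2.** By Lemma 4, $d(\mu)\neq0$. Since $\mu_0\cdot u^0=\beta$, there are states $s,t$ with $u^0_s<\beta<u^0_t=\max_iu^0_i$. Monotonicity of $A_s$ gives $r(\delta_s)\ge0$.

Let $\underline y$ be the essential infimum of $Y$ over all states. Then $u_t^0A_t(u_t^0)\ge\beta A_t(\beta)+(u_t^0-\beta)\underline y$, so
$$
r(\delta_t)=\frac{A_t(\beta)-A_t(u_t^0)}{u_t^0-\beta}\le\frac{\operatorname{osc}(Y)}{u^0_t}.
$$
If $d(\mu)>0$, then $r(\mu)<0\le r(\delta_s)$. If $d(\mu)<0$, then $|d(\mu)|\le d_{TV}(\mu,\mu_0)$ gives $r(\mu)>r(\delta_t)$. In both cases Theorem 1(iii) holds. ∎

**Proof of Proposition 2.** If $Y\ge0$, then $v\ge0$, so $\epsilon<g(\mu'')\le M_0$. The right side of (4) is at least $M_0m\ge M_0$. The second claim is proved in Appendix A. ∎

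**Proof of Theorem 2(a).** Assume (H). Take the rule $(\eta_i,\mu^i)$ of Lemma 2, and write $d_i=d(\mu^i)$ and $g_i=g(\mu^i)$.

*Three signals.* We split the rule into at most $n-1$ pieces. Each piece has at most two beliefs and weighted sum of $d$ equal to zero.

If all $d_i$ vanish, use single beliefs as pieces, joining two of them if necessary. Otherwise, partition one interval in two ways: into parts of lengths $\eta_i|d_i|$ with $d_i<0$, and into parts of lengths $\eta_jd_j$ with $d_j>0$. An overlap of length $s$ between parts $i$ and $j$ gives a piece with weights $s/|d_i|$ on $\mu^i$ and $s/d_j$ on $\mu^j$. The number of overlaps is less than the total number of parts. Each belief with $d_i=0$ forms its own piece.

The weighted sums of $g$ over the pieces add up to $\Gamma$. One of them is at least $\Gamma/(n-1)$, and Lemma 3 applies to that piece.

*$K$ signals.* Maximize $\sum_iy_i\eta_ig_i$ subject to
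$$
0\le y_i\le1,\qquad \sum_iy_i\eta_id_i=0,\qquad \sum_iy_i\le K-2 .
$$
The constant vector $y_i=(K-2)/n$ is feasible, with value $(K-2)\Gamma/n$. An optimal vertex has at most two coordinates strictly between $0$ and $1$. If it has any, at most $K-3$ coordinates equal $1$. In all cases it has at most $K-1$ nonzero coordinates. Apply Lemma 3 with $x_i=y_i\eta_i$. ∎

**Proof of Theorem 2(b) and (c).**

*Construction.* Let $\xi$ equal $2\beta$ with probability $\beta/2$ and $0$ otherwise. Let $\zeta$ take the values $3\beta,\,0,\,-3\alpha$ with probabilities $\beta/3,\,2/3,\,\alpha/3$. Write $n=\ell+h$ with $\ell,h\ge1$. Put $\sigma=\alpha\beta/n$ and take $\varepsilon\in[0,1)$.

- *Low* state $i\in\{1,\dots,\ell\}$ has prior probability $\alpha/\ell$ and loss $i\sigma+\xi$.
- *High* state $j\in\{1,\dots,h\}$ has prior probability $\beta/h$ and loss $7+(1-\varepsilon)(j\sigma+\zeta)$.

All high losses exceed all low losses. Within each class, the offsets are smaller than the gaps between the values of $\xi$ or $\zeta$. All atoms are distinct, and their order does not depend on $\varepsilon$. So the revision at $\mu$ is unique on $\operatorname{supp}\mu$ and independent of $\varepsilon$.

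We have $u^0_t=0$ on low states and $u^0_t=1$ on high states. Thus $d(\mu)=\mu(\text{high})-\beta$. If $d\le0$, only low states change their tail mass and $g\ge0$. If $d\ge0$, only high states do and $g\le0$.

Write $g_\varepsilon$ for $g$. Put $D=-(g_0+d)$ and $F=\max\{-g_0,0\}$. These functions are continuous, and
$$
g_\varepsilon+d=\varepsilon F-D .\tag{6}
$$

*The zeros of $D$.* Identity (5), at $\varepsilon=0$, gives $D(\mu)=\sum_t\mu(t)D_t(u_t)$. Direct calculation gives
$$
D_{\rm low}(u)=\begin{cases}u,&u\le\beta/2,\\ (u-\beta)^2/u,&u\ge\beta/2,\end{cases}
\qquad
D_{\rm high}(u)=\begin{cases}\beta+u,&u\le\beta/3,\\ (u-\beta)^2/u,&\beta/3\le u\le1-\alpha/3,\\ (1-u)(1-u+\alpha)/u,&u\ge1-\alpha/3.\end{cases}
$$
Thus $D_t\ge0$, with zeros only at $u^0_t$ and $\beta$. We claim that
$$
D(\mu)=0\iff d(\mu)=0\ \text{ or }\ \mu=\delta_t\text{ for some }t.\tag{7}
$$
The implication from right to left is clear. Suppose $D(\mu)=0$ and $d(\mu)\ne0$. Then some state $t$ in the support has $u_t=\beta$. The threshold is the atom of that state at which $\xi=0$ or $\zeta=0$.

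Any other state of the same class then has tail mass in $\{\beta/2,1\}$ if low, and in $\{\beta/3,1-\alpha/3\}$ if high. Its function $D_s$ is positive there, so it is outside the support. The states of the other class all have tail mass $0$, or all have tail mass $1$. Hence $\mu\cdot u=\beta$ forces $\mu=\delta_t$. This proves (7).

At the zeros of $D$ we have $F=\max\{d,0\}$. Also, $d(\delta_t)=\alpha$ for high states and $d(\delta_t)=-\beta$ for low states. By (3) and (6), full disclosure gains $\varepsilon\alpha\beta$. Therefore $\Gamma\ge\varepsilon\alpha\beta$.

*Part (b).* Let $\eta^\varepsilon$ attain $\Gamma_K$; it exists by compactness and continuity. By (6),
$$
0\le\Gamma_K=\varepsilon\,\mathbb E_{\eta^\varepsilon}F-\mathbb E_{\eta^\varepsilon}D .
$$
Hence $\mathbb E_{\eta^\varepsilon}D\to0$ as $\varepsilon\to0$. Take a sequence that realizes $\limsup\Gamma_K/\varepsilon$ and along which the $K$ weights and posteriors converge. The limit $\eta^*$ has mean $\mu_0$ and is supported on the zeros of $D$. Moreover, $\limsup\Gamma_K/\varepsilon\le\mathbb E_{\eta^*}F$.

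Suppose $\eta^*$ charges $\delta_t$ for $a$ low states and $b$ high states. Since $K<n$ and $\mu_0$ has full support, it must also charge a nondegenerate belief. So $a+b\le K-1$. Using $\mathbb E_{\eta^*}d=0$ and $\eta^*(\delta_t)\le\mu_0(t)$, we obtain
$$
\mathbb E_{\eta^*}F=\alpha\sum_{t\text{ high}}\eta^*(\delta_t)=\beta\sum_{t\text{ low}}\eta^*(\delta_t)\le\alpha\beta\min\Big\{\frac a\ell,\frac bh\Big\}.
$$
Consequently, with the maximum over nonnegative integers,
$$
\varphi_\alpha(K,n)\le\max_{a+b\le K-1}\min\{a/\ell,\ b/h\}.
$$
For $h=1$ this is $(K-2)/(n-1)$. For even $K$ and $\ell=h=n/2$, it is $(K-2)/n$. Together with part (a), this proves (b).

*Part (c).* We first show that
$$
D(\mu)\ge\alpha|d(\mu)|\qquad\text{whenever }|d(\mu)|\le\alpha\beta/3.\tag{8}
$$
Suppose $d<0$, so that $|d|=\sum_{\rm low}\mu(t)u_t$. If a low state in the support had $u_t>\beta/2$, all low states would have tail mass at least $\beta/2$. That would give $|d|>\alpha\beta/2$. So all these tail masses are at most $\beta/2$, and $D=|d|$.

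Suppose $d>0$, so that $d=\sum_{\rm high}\mu(t)(1-u_t)$. If a high state in the support had $u_t<1-\alpha/3$, all high states would have tail mass at most $1-\alpha/3$. That would give $d>\alpha\beta/3$. So the last branch of $D_{\rm high}$ applies, and $D\ge\alpha d$. This proves (8).

Now suppose $\Gamma_2>0$ along a sequence $\varepsilon\to0$. By (3) and Lemma 4, the two posteriors of a profitable rule satisfy $d(\mu^-)<0<d(\mu^+)$ and
$$
1-\frac{D(\mu^-)}{|d(\mu^-)|}=r(\mu^-)>r(\mu^+)=(1-\varepsilon)\Big(1+\frac{D(\mu^+)}{d(\mu^+)}\Big).
$$
Hence $D/|d|\to0$ at both posteriors. By (7) and (8), both converge along a subsequence to vertices of the simplex. Then $\mu_0$ is supported on at most two states, which is impossible for $n\ge3$. So $\Gamma_2=0<\Gamma$ for all small $\varepsilon>0$. ∎

## Appendix C. Proofs from Section 4

**Proof of Theorem 3.** AV@R is $1$-Lipschitz in the supremum norm. For a bounded loss it is continuous in the level on $[0,1]$. So $(u,a)\mapsto\mathrm{AV@R}_{1-u}(X_a|t)$ is jointly continuous.

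It follows that the responses form a closed subset $\mathcal R$ of the compact space $U\times\mathcal A^T$, and that every $u\in U$ belongs to a response. Thus (H) holds with $c_t(u,\mathbf a)=w(\mathbf a,t)$. Lemma 2 and Theorem 2(a) give the existence claim and the bounds.

If $\Gamma>0$, one of the pieces in the proof of Theorem 2(a) has a positive weighted sum of $g$. Normalizing its weights gives $\mu',\mu''$ and $\gamma$. Conversely, given these, apply Lemma 3 with weights $s\gamma$ and $s(1-\gamma)$, where $s=\min_t\mu_0(t)$. ∎

## Appendix D. Proofs from Section 5

Consider one law of the kind in Section 5, and drop the state index. We have $A'(\beta)=-e/\beta$, where $e=A(\beta)-q(\beta)$. The height of $A$ above its tangent at $\beta$ is
$$
H(u)=A(u)-A(\beta)+\frac e\beta(u-\beta).
$$

**Lemma 5.** *If the law is decreasing, or is bell-shaped with $\beta\le1/2$, then $H\ge0$ on $[0,1]$ and $H>0$ on $[0,\beta)$. If it is bell-shaped and $\beta>1/2$, then $H(1)<0$.*

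**Proof.** Let $f$ be the density, so that $q'=-1/f(q)$. Then $q$ is strictly convex on $(0,1)$ in the decreasing case, and on $(0,1/2]$ in the bell-shaped case. The same holds for $A(u)=\int_0^1q(su)\,ds$. This settles the decreasing case. It also settles $u\le\beta$ in the bell-shaped case with $\beta\le1/2$. Endpoint values follow by monotone limits.

Now let the law be bell-shaped, let $\beta$ be arbitrary, and fix $u\in(\beta,1]$. Let $\kappa$ be the nonzero positive measure $dq'$ on $(0,1/2)$. Taylor's formula and symmetry give
$$
q(y)=q(\tfrac12)+q'(\tfrac12)(y-\tfrac12)+\int_{(0,1/2)}\big[(x-y)_+-(y-1+x)_+\big]\,d\kappa(x).
$$
The value $H(u)$ is linear in $q$ and vanishes for affine $q$. For $q(y)=(x-y)_+$, the average $A(s)$ is $x-s/2$ when $s\le x$ and $x^2/(2s)$ when $s\ge x$. For this $q$, substitution gives
$$
H(u)=\frac{(u-\beta)^2}{2u}\,b(x)^2,\qquad b(x)=\min\Big\{\frac x\beta,\ \frac{(u-x)_+}{u-\beta}\Big\}.
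$$
The functions $(y-1+x)_+$ and $(1-x-y)_+$ differ by an affine function of $y$. Hence, for the original law,
$$
H(u)=\frac{(u-\beta)^2}{2u}\int_{(0,1/2)}\big[b(x)^2-b(1-x)^2\big]\,d\kappa(x).
$$
Fubini's theorem applies because $q$ is integrable and the integrand in its representation has constant sign on each half of $(0,1)$.

Let $x<1/2$. If $\beta\le1/2$, then $1-x>\beta$ and
$$
b(1-x)=\frac{(u-1+x)_+}{u-\beta}\le\frac{x}{1-\beta}\le\frac x\beta .
$$
Also $b(1-x)\le(u-x)_+/(u-\beta)$. Thus $b(1-x)\le b(x)$, and $H(u)\ge0$.

If $\beta>1/2$ and $u=1$, then
$$
b(1-x)=\min\Big\{\frac{1-x}\beta,\ \frac x{1-\beta}\Big\}>\frac x\beta=b(x).
$$
So $H(1)<0$. ∎

**Proof of Theorem 4.** Let $\bar v(\mu)=\sum_t\mu(t)A_t(\beta)$. This linear function is the expected loss under full disclosure.

(a) Take a belief $\mu$ with threshold $\nu$. Its revision is $u_t=S_t(\nu)$, and $u_t-\beta$ has the sign of $\nu_t-\nu$. By the assumption on the $e_t$, there is a number $e$ with $e_t\ge e$ when $\nu_t<\nu$ and $e_t\le e$ when $\nu_t>\nu$. Since $\mu\cdot u=\beta$,
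$$
v(\mu)-\bar v(\mu)=\sum_t\mu(t)H_t(u_t)+\frac1\beta\sum_t\mu(t)(e-e_t)(u_t-\beta).
$$
Every term is nonnegative, by Lemma 5 and the choice of $e$. Hence full disclosure is optimal.

If the $\nu_t$ are all equal, then every $u_t$ equals $\beta$, so $v=\bar v$ and there is no gain. Otherwise some $u_t^0$ differs from $\beta$. Since $\mu_0\cdot u^0=\beta$, some $u^0_t$ is less than $\beta$. Then $H_t(u_t^0)>0$, so $v(\mu_0)>\bar v(\mu_0)$.

(b) By Lemma 5 and continuity, $H(u_2)<0$ for some $u_2\in(\beta,1)$. Since $H(\beta)=H'(\beta)=0$, we can choose $u_1\in(0,\beta)$ so close to $\beta$ that
$$
(u_2-\beta)H(u_1)+(\beta-u_1)H(u_2)<0 .
$$
Put $\theta=q(u_1)-q(u_2)>0$. At the belief proportional to $(u_2-\beta,\ \beta-u_1)$, the threshold is $q(u_1)$ and the revision is $(u_1,u_2)$. So $v-\bar v$ is negative there.

The function $v-\bar v$ is continuous and vanishes at both vertices. It therefore attains its minimum at a fully supported belief. With that belief as the prior, no rule has positive gain. ∎
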